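# The price of online sampling in vector-valued kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel conditional tests rest on confidence bounds for vector-valued kernel ridge regression (KRR). For independent data, the squared radius of these bounds is governed by a noise-weighted effective dimension, whatever the kernel. For data sampled online, radii of comparable size are known only when the kernel and the noise share a block structure. We determine what online sampling costs without this structure. Up to logarithmic factors, the largest ratio between the online and independent squared radii after $n$ samples is $\min\{h,n\}$. Here $h$ is the first integer $j$ for which the $j$-th smallest noise variance is at least $1/j$ times the largest. For every trace-class noise on an infinite-dimensional output space, the ratio is of exact order $n/\ln n$. The upper bound comes with a time-uniform confidence bound, and hence a test, for arbitrary bounded operator-valued kernels. We also show that changing the learning method or the test does not remove the polynomial cost.

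## 1 Introduction and related work

Input-output relationships are often compared on data whose inputs were not fixed in advance. In process monitoring, the next input is the last output, and in experimental design it is chosen after seeing earlier measurements. A test used in these settings must remain valid under such *online sampling*. It is then important to know how much larger its threshold must be than for independent data.

Massiani et al. [1] obtain conditional tests from two confidence bounds for KRR [1, Theorem 4.3]. The first allows online sampling and extends [2, 3]. It requires a *uniform-block-diagonal* (UBD) kernel $K=K_0\otimes I$ with trace-class block $K_0$, and a matching noise variance proxy $R=\rho^2 I\otimes R_{\mathcal V}$. The second is based on [4]. It requires independent data, but allows any kernel and any trace-class proxy. For scalar outputs, the two squared radii are a log-determinant and an effective dimension, which agree up to a logarithm [5]. We ask whether this agreement survives without the block structure.

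It does not, and the size of the failure is determined by one spectral quantity of the noise. The mechanism is that precise output directions can compensate for a noisy one. They can do so for every design fixed in advance, and yet miss the direction in which an online sampler lets the noise accumulate. The number of sufficiently precise directions limits how long this can go on.

Two lines of work are close to ours. Oliveira [6] proves an online bound that is valid without the UBD assumption. Its radius can be polynomially larger than the independent one already with two outputs (Appendix A), whereas we show that the cost there is at most polylogarithmic. Lattimore [7] and Hu and Simchi-Levi [8] show, for scalar outputs, that online sampling can make a pointwise interval as wide as the one given by the confidence ellipsoid. In our lower bound the ellipsoid itself grows polynomially, which cannot happen with scalar outputs.

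Our proofs borrow several ideas. One-step expansions of self-normalized sums go back to Lai and Wei [9], and variance-weighted sums of leverages appear for scalar noise in [10]. We linearize quadratic forms with a Gaussian vector as in [4, 11]. The leave-one-out estimate and the repeated thinning in Appendix C are inspired by Cohen et al. [12]. The nested form of our hard kernel is suggested by the separation between eluder dimension and star number for thresholds [13].

**Contributions and outline.**

1. We define the price of online sampling and determine it for every trace-class noise, up to logarithms in general and up to constants in infinite dimension (Theorem 3.3).
2. We give a time-uniform confidence bound for arbitrary bounded kernels, with a noise radius never larger than the online radii of [1] and [6] (Theorem 4.1).
3. We compare this radius with the independent one (Theorem 4.2). This deterministic inequality is our main technical result, and it explains the role of the UBD assumption (Corollary 4.3).
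4. We construct kernels that attain the price (Theorem 4.4), and use them for lower bounds on all learning methods and tests (Theorem 4.5).

Appendix A compares our bound with existing ones. Appendices B to E contain the proofs.

## 2 Preliminaries and notation

The output space $\mathcal G$ is a separable real Hilbert space. We write $[n]=\{1,\dots,n\}$, $\preceq$ for the Loewner order, and $\det$ for the Fredholm determinant. We fix a nonzero bounded operator $R\succeq0$ on $\mathcal G$ and set $\operatorname{tr}_R(A)=\operatorname{tr}(R^{1/2}AR^{1/2})$ for $A\succeq0$.

**Sampling and noise.** A Markov kernel $p$ from $\mathcal X$ to $\mathcal G$ with conditional mean $f$ is *$R$-subgaussian* if
$$\int e^{\langle g,y-f(x)\rangle}p(dy,x)\le e^{\langle g,Rg\rangle/2}\qquad\text{for all }g\in\mathcal G,\ x\in\mathcal X.$$
As in [1], $(X_t,Y_t)_{t\ge1}$ is a *process of transition pairs* of $p$ if $Y_t$ has law $p(\cdot,X_t)$ given $X_{1:t}$ and $Y_{1:t-1}$. This is what we mean by online sampling. Sampling is *independent* if the pairs are also independent. We put $\eta_t=Y_t-f(X_t)$.

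**Kernel ridge regression.** Let $K$ be a strongly measurable operator-valued kernel with separable reproducing kernel Hilbert space $\mathcal H$. Let $L_x:\mathcal H\to\mathcal G$ be evaluation at $x$, so that $K(x,x')=L_xL_{x'}^*$. Given a regularization coefficient $\lambda>0$, we assume that for some $\kappa\ge1$,
$$\|K(x,x)\|\le\kappa\lambda\quad\text{and}\quad\operatorname{tr}_RK(x,x)<\infty\qquad\text{for all }x.$$
The trace condition holds in both cases of [1, Theorem 4.3]. Define
$$V_n=\lambda I+\sum_{t\le n}L_{X_t}^*L_{X_t},\qquad M_n=\sum_{t\le n}L_{X_t}^*\eta_t,\qquad Z_n=\langle M_n,V_n^{-1}M_n\rangle .$$
If $f\in\mathcal H$, the KRR estimate $f_n$ satisfies $f_n-f=V_n^{-1}(M_n-\lambda f)$. With the posterior standard deviation $\sigma_n(x)=\sqrt\lambda\,\|L_xV_n^{-1/2}\|$, this gives
$$\|f_n(x)-f(x)\|\le\Big(\|f\|_{\mathcal H}+\sqrt{Z_n/\lambda}\Big)\sigma_n(x)\qquad\text{for all }x.\tag{1}$$
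We call $Z_n$ the *squared radius*. Both bounds of [1] are obtained by bounding it.

**Two elementary facts.** For $u\ge0$,
$$\ln(1+u)\le\big(1+\ln(1+u)\big)\frac{u}{1+u}.\tag{2}$$
If $V-I\succeq0$ is trace class, $A$ is Hilbert–Schmidt and $V'=V+A^*A$, then Sylvester's identity gives
$$\det(I-AV'^{-1}A^*)=\det V/\det V'.\tag{3}$$

## 3 The price of online sampling

**Setup.** For a fixed design $x_{1:m}$, let
$$d(x_{1:m})=\sum_{t\le m}\operatorname{tr}_R\big(L_{x_t}V_m^{-1}L_{x_t}^*\big),\qquad d_n=\sup_{m\le n}\ \sup_{x_{1:m}\in\mathcal X^m}d(x_{1:m}).$$
An $R$-subgaussian noise has covariance at most $R$. Independent sampling therefore gives $\mathbb EZ_m\le d_n$ for $m\le n$. A fixed design with noise $\mathcal N(0,R)$ gives $\mathbb EZ_m=d(x_{1:m})$ exactly. This is the trace term in the independent-sampling bound of [1], whose radius at confidence $1-\delta$ is at most
$$\sqrt{d_n}+\sqrt{2\|R\|\ln(1/\delta)}.\tag{4}$$
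The online counterpart $o_n$ of $d_n$ is the supremum of $\mathbb EZ_m$ over $m\le n$, all $R$-subgaussian $p$, and all processes of transition pairs of $p$.

**Definition 3.1.** For trace-class $R$, the *price of online sampling* is $\pi_n(R)=\sup o_n/d_n$. The supremum is over all input sets and all kernels with $\sup_x\|K(x,x)\|\le\lambda$ and $d_n>0$.

**Definition 3.2.** The *anisotropy index* $h(R)$ is the least integer $j\ge1$ such that the spectral projection of $R$ on $[0,\|R\|/j)$ has rank less than $j$. It is $\infty$ if there is no such $j$.

In finite dimension, with eigenvalues $\nu_1\le\dots\le\nu_k$, this reads
$$h(R)=\min\{j:\ j\,\nu_j\ge\nu_k\},$$
a formula resembling Hirsch's citation index. It is at most the dimension, and at most the condition number rounded up.

| Noise | $h(R)$ |
|---|---|
| isotropic | $1$ |
| $s$ exact sensors, all others of unit variance | $s+1$ |
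| variances $1,2^{-a},\dots,k^{-a}$, with $a>0$ | of order $k^{\min\{a,1\}}$ |
| trace class, $\dim\mathcal G=\infty$ | $\infty$ |

**Theorem 3.3.** *Let $R$ be trace class, $n\ge1$, $h=h(R)$ and $\bar h=\min\{h,n\}$. Then*
$$\frac{\bar h}{36\ln(1+\bar h)}\ \le\ \pi_n(R)\ \le\ \min\Big\{2^{11}\,h\,\big(1+\ln(1+n)\big)^3,\ \frac{6n}{\ln(1+n)}\Big\}.$$
*In particular, if $\dim\mathcal G=\infty$, then $\pi_n(R)$ equals $n/\ln(1+n)$ up to universal constants.*

The theorem follows from the results of the next section; see Appendix D.3. A singular noise in small dimension thus has a small price. In infinite dimension, no decay of the spectrum lowers the price.

## 4 Confidence bounds and tests for arbitrary kernels

### 4.1 From sequential leverages to confidence bounds

Define the sequential leverage operators $P_t=L_{X_t}V_t^{-1}L_{X_t}^*$, and put
$$\Phi_n=\sum_{t\le n}\operatorname{tr}_R(P_t),\qquad \Gamma_n=-\|R\|\sum_{t\le n}\ln\det\Big(I-\frac{R^{1/2}P_tR^{1/2}}{\|R\|}\Big).$$
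These depend on the data only through the covariates. Indeed, $P_t=\Sigma(\lambda I+\Sigma)^{-1}$, where $\Sigma=\lambda L_{X_t}V_{t-1}^{-1}L_{X_t}^*$ is the posterior covariance at $X_t$ before $Y_t$ is observed.

**Theorem 4.1.** *For every process of transition pairs of an $R$-subgaussian Markov kernel and every $\delta\in(0,1)$,*
$$\mathbb P\big[\forall n\ge1:\ Z_n\le\Gamma_n+2\|R\|\ln(1/\delta)\big]\ge1-\delta .$$
*Moreover, $\mathbb EZ_n\le\mathbb E\Gamma_n$ and $\Gamma_n\le(1+\ln(1+\kappa))\Phi_n$.*

The proof is in Appendix B. Together with (1) and a bound on $\|f\|_{\mathcal H}$, the theorem gives a confidence ball at every covariate and time. For two data sets, one rejects equality of the conditional means wherever the two balls are disjoint. By [1, Theorem 4.2], the probability of any false rejection, at any covariate and any pair of times, is at most the sum of the two values of $\delta$.

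### 4.2 From sequential leverages to fixed designs

The sum $\Phi_n$ measures each covariate against its past, while $d$ measures it against the whole design. For isotropic noise, the telescoping identity (3) relates the two. The weight $R$ destroys this identity in general, but the following comparison remains.

**Theorem 4.2.** *Let $\Lambda=1+\ln(1+\kappa n)$. For every sequence of $n$ covariates,*
$$\Phi_n\le\min\Big\{2^{10}\,h(R)\,\Lambda^3,\ \frac{3\kappa n}{\ln(1+n)}\Big\}\,d_n .$$

The proof is in Appendix C. It does not require $R$ to be trace class or invertible.

**Corollary 4.3.** *Let $\mathcal G=\mathcal G_0\otimes\mathcal V$ and $K=K_0\otimes I$. Suppose $R$ has a bounded partial trace $R_0$, meaning that $\operatorname{tr}_R(A\otimes I)=\operatorname{tr}_{R_0}(A)$ for all $A\succeq0$. Then Theorem 4.2 holds with $h(R_0)$ in place of $h(R)$.*

*Proof.* Up to an isometry, $L_x=L_x^0\otimes I$, where $L^0_x$ is the evaluation operator of $K_0$ [1, Proposition E.12]. Hence $\Phi_n$ and $d_n$ are the same for $(K,R)$ and $(K_0,R_0)$. ∎

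The assumption $R=\rho^2I\otimes R_{\mathcal V}$ of [1] makes $R_0$ isotropic, so the index is $1$. The corollary also covers blocks of dimension $k$ with *any* trace-class noise, at a price of $O(k\ln^3(1+n))$ for fixed $\kappa$.

### 4.3 Kernels that attain the price

In the rest of this section, $R$ is trace class, $\|R\|=1$ and $\lambda=1$. Fix integers $1\le D<h(R)$ and $N\ge1$. By Definition 3.2, $R$ has $D$ orthonormal eigenvectors with eigenvalues below $1/D$. Let $J:\mathbb R^D\to\mathcal G$ be an isometry onto their span. Let $g$ be a unit vector with $Rg=g$; it is orthogonal to the range of $J$.

Identify $\mathbb R^j$ with the span of $e_1,\dots,e_j$ in $\mathbb R^D$, and let $\Pi_j$ be the projection onto it. The covariates are a point $\ast$ and all pairs $(j,E)$, where $j\in[D]$ and $E\subseteq\mathbb R^{j-1}$ is a subspace of dimension at most one. Let $B_{j,E}$ be the projection onto $\mathbb R^{j-1}\cap E^\perp$, and set
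$$L_{(j,E)}\theta=N^{-1/2}\theta_j\,g+JB_{j,E}\,\theta,\qquad L_\ast\theta=J\theta,\qquad K_{D,N}(x,x')=L_xL_{x'}^* .$$
Then $\|K_{D,N}(x,x)\|\le1$. The space $\mathcal H$ consists of the functions $x\mapsto L_x\theta$, with norm $|\theta|$. A sample at $(j,E)$ measures coordinate $j$ noisily. It also measures all earlier coordinates precisely, except along the direction $E$.

**Theorem 4.4.** *For the kernel $K_{D,N}$:*

1. *For all $n\ge N$, we have $d_n\le4+3\ln(n/N)$.*
2. *There is a process of transition pairs of $p(\cdot,x)=\mathcal N(0,R)$ and a vector $\xi\sim\mathcal N(0,I_D)$ such that, at time $m=ND$,*
$$Z_m\ge|\xi|^2/2\qquad\text{and}\qquad\|f_m(\ast)\|\ge|\xi|/2 .$$

The proof is in Appendix D. The sampler keeps $E$ aligned with the noise seen so far.

The failure is visible at the single prespecified covariate $\ast$. Take $N=1$, and compare this data set with a fixed-design data set of size $D$ from the same Markov kernel. The two estimates at $\ast$ differ by at least order $\sqrt D$, while the threshold based on (4) is $O(\sqrt{\ln D})$. If the independent-sampling test of [1] is used on these data, its type I error therefore tends to one as $D\to\infty$.

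### 4.4 From KRR to arbitrary methods and tests

One might hope to avoid the price by whitening the noise or by using a nonlinear method. The next result rules this out. Call a covariate sequence *$r$-balanced* if it has $D$ stages, with stage $j$ consisting of $r$ copies of one covariate $(j,E_j)$.

**Theorem 4.5.** *Consider the kernel $K_{D,1}$, noise $\mathcal N(0,R)$, and conditional means in the unit ball of $\mathcal H$.*

1. *For every fixed $D$-balanced design, KRR satisfies*
$$\mathbb E\|f_{D^2}(\ast)-f(\ast)\|^2\le(5+6\ln D)/D.$$
*For every learning method $\hat f$, that is, every measurable function of the data set, there are an $f$ and a process of transition pairs with $D$-balanced covariates such that*
$$\mathbb E\|\hat f(\ast)-f(\ast)\|^2\ge1/7 .$$
2. *Let $r=\lceil D^{1/4}\rceil$. Consider any test of $f^{(1)}(\ast)=f^{(2)}(\ast)$, based on two data sets of size $rD$, that has level $\alpha$ under online sampling. There are fixed $r$-balanced designs and means with $\|f^{(1)}(\ast)-f^{(2)}(\ast)\|=1$ for which its power is at most $\alpha+O(D^{-1/4})$. On the same instances, the independent-sampling test of [1] has power tending to one as $D\to\infty$.*

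The proof is in Appendix E. The ratio $D/\ln D$ in the first part is that of Theorem 3.3. The second part shows that requiring validity under online sampling costs power even when the design is in fact deterministic.

## 5 Conclusion

In the worst case over kernels, the cost of online sampling is set by the anisotropy index of the noise. A block structure replaces this index by that of a partial trace, which explains why the assumption of [1] makes online sampling cheap. Without such a structure, infinite-dimensional outputs incur a price of order $n/\ln n$.

We have not determined the exact logarithmic factors when $h(R)$ is much smaller than $n$. Our lower bounds also use kernels built for the purpose and for the horizon. For a given kernel, the data-dependent radius of Theorem 4.1 may be much smaller than the worst case.

## A Connections between Theorem 4.1 and existing bounds

**The bound of Massiani et al.** Let $K=K_0\otimes I$ and $R=\rho^2I\otimes R_{\mathcal V}$. The online bound on $Z_n$ in [1] is
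$$\rho^2\operatorname{tr}(R_{\mathcal V})\Big[\ln\det\big(I+\lambda^{-1}K_0(X_{1:n},X_{1:n})\big)+2\ln(1/\delta)\Big].$$
Here $P_t=P_t^0\otimes I$. The eigenvalues of $R^{1/2}P_tR^{1/2}/\|R\|$ are the products $\mu u$ of eigenvalues $\mu$ of $R_{\mathcal V}/\|R_{\mathcal V}\|$ and $u$ of $P_t^0$. Convexity gives $-\ln(1-\mu u)\le-\mu\ln(1-u)$. Summing and using (3) bounds $\Gamma_n$ by the first term above. Since $\|R\|\le\rho^2\operatorname{tr}R_{\mathcal V}$, Theorem 4.1 implies this bound.

**The bound of Oliveira.** With $\lambda=\|R\|=1$, the squared noise radius of [6] is $\ln\det W_n+2\ln(1/\delta)$, where $W_n=I+\sum_{t\le n}L_{X_t}^*RL_{X_t}$. We have $W_t\preceq V_t$, so (3) with $A=R^{1/2}L_{X_t}$ gives $\Gamma_n\le\ln\det W_n$.

The gap can be polynomial. Let $R=\operatorname{diag}(1,0)$ and $L_j\theta=\theta_jv$ for $j\in[N]$, where $v\in\mathbb R^2$ is a unit vector with first coordinate $N^{-1/2}$. Sample each $j$ exactly $N$ times, so that $n=N^2$. Then $\ln\det W_n=\sqrt n\,\ln2$, whereas $\Gamma_n\le2\ln(1+N)$ and $d_n\le1$.

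## B Proof of Theorem 4.1

By rescaling the noise, we may assume $\|R\|=1$.

**Lemma B.1.** *Let $\eta$ be centered and $R$-subgaussian, $b\in\mathcal G$, and $P\succeq0$ with $\|P\|<1$ and $\operatorname{tr}_RP<\infty$. With $B=R^{1/2}PR^{1/2}$,*
$$\mathbb E\,e^{\langle b,\eta\rangle+\langle\eta,P\eta\rangle/2}\le\det(I-B)^{-1/2}\,e^{\langle b,(I-P)^{-1}b\rangle/2}.$$

*Proof.* Suppose first that $P$ has finite rank, and let $\zeta\sim\mathcal N(0,P)$ be independent of $\eta$. Put $c=R^{1/2}b$. The left side equals
$$\mathbb Ee^{\langle b+\zeta,\eta\rangle}\le\mathbb Ee^{\|c+R^{1/2}\zeta\|^2/2}=\det(I-B)^{-1/2}e^{\langle c,(I-B)^{-1}c\rangle/2},$$
where the last step is a Gaussian integral. Substituting $w=R^{1/2}v$, for which $\|w\|\le\|v\|$, gives
$$\begin{aligned}\langle c,(I-B)^{-1}c\rangle&=\sup_v\big\{2\langle c,v\rangle-\|v\|^2+\langle v,Bv\rangle\big\}\\&\le\sup_w\big\{2\langle b,w\rangle-\|w\|^2+\langle w,Pw\rangle\big\}=\langle b,(I-P)^{-1}b\rangle .\end{aligned}$$
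For general $P$, apply this to $P^{1/2}Q_kP^{1/2}$, with finite-rank projections $Q_k\uparrow I$. The right side of the lemma is monotone in $P$, and monotone convergence applies on the left. ∎

Let $\mathcal F_{t-1}=\sigma(X_{1:t},Y_{1:t-1})$, $L=L_{X_t}$ and $b=LV_t^{-1}M_{t-1}$. Since $V_t\succeq\lambda I+L^*L$, we have $\|P_t\|\le\kappa/(1+\kappa)$. Woodbury's identity gives
$$V_{t-1}^{-1}=V_t^{-1}+V_t^{-1}L^*(I-P_t)^{-1}LV_t^{-1},$$
and therefore
$$Z_t-Z_{t-1}=2\langle b,\eta_t\rangle+\langle\eta_t,P_t\eta_t\rangle-\langle b,(I-P_t)^{-1}b\rangle .$$
Both $b$ and $P_t$ are $\mathcal F_{t-1}$-measurable. By Lemma B.1, $e^{(Z_n-\Gamma_n)/2}$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives the probability bound, and $u\le e^u-1$ gives $\mathbb EZ_n\le\mathbb E\Gamma_n$.

Finally, each eigenvalue $s$ of $R^{1/2}P_tR^{1/2}$ satisfies $u:=s/(1-s)\le\kappa$. By (2), $-\ln(1-s)\le(1+\ln(1+\kappa))s$. Summing proves the last claim. ∎

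## C Proof of Theorem 4.2

### C.1 Setup and goal

Rescale so that $\lambda=\|R\|=1$, and write $d=d_n$ and $h=h(R)$. We may assume $d<\infty$.

A *weighted sequence* of length $N$ is a family $A_t=\sqrt{w_t}\,L_{z_t}$, $t\in[N]$, where $z_t\in\mathcal X$, $w_t\in\{1,2,4,\dots\}$ and $\sum_tw_t\le n$. For such a sequence, put
$$V_t=I+\sum_{s\le t}A_s^*A_s,\qquad P_t=A_tV_t^{-1}A_t^*\preceq I,\qquad\ell_t=\operatorname{tr}_RP_t .$$
We call $\Phi=\sum_t\ell_t$ its *potential*. The sequence in the theorem has length $n$, unit weights and potential $\Phi_n$.

For $Q\subseteq[N]$, let $C_Q=\sum_{s\in Q}A_s^*A_s$. Repeating each $z_s$, $s\in Q$, exactly $w_s$ times gives a design of size at most $n$. Hence
$$\sum_{s\in Q}\operatorname{tr}_R\big(A_s(I+C_Q)^{-1}A_s^*\big)\le d.\tag{5}$$
Taking $Q=\{t\}$ shows that $\ell_t\le d$, so we may also assume $d>0$.

**Proof summary.** The bound involving $n/\ln(1+n)$ follows by averaging over initial segments. For the other bound, we shorten the sequence by merging pairs of terms of equal weight. A merge loses only a second-order term $\operatorname{tr}_R(P_t^2)$. We control it by splitting $P_t$ into a part seen by a random fixed design and a remainder of small total trace.

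### C.2 The bound that does not involve the index

Consider the original sequence. For $t\le m\le n$, we have $V_m\preceq V_t+\kappa(m-t)I\preceq\kappa(1+m-t)V_t$. Therefore
$$\kappa d\ge\kappa\,d(x_{1:m})\ge\sum_{t\le m}\frac{\ell_t}{1+m-t}.$$
Summing over $m\le n$ gives $\kappa nd\ge\sum_t\ell_t\ln(n-t+2)$. If $n-t+1\ge\sqrt n$, the logarithm is at least $\frac12\ln(1+n)$. Fewer than $\sqrt n$ indices remain, and each has $\ell_t\le d$. Since $\ln(1+n)\le\sqrt n$,
$$\Phi_n\le\frac{2\kappa nd}{\ln(1+n)}+\sqrt n\,d\le\frac{3\kappa nd}{\ln(1+n)} .$$

### C.3 Splitting and merging

From now on, $h<\infty$. By Definition 3.2, $I\preceq\Pi+hR$ for a projection $\Pi$ of rank less than $h$. Thus
$$\operatorname{tr}A\le h\|A\|+h\operatorname{tr}_RA\qquad\text{for all }A\succeq0.\tag{6}$$
In particular, each $L_x$ is Hilbert–Schmidt, so the determinants below are defined.

**Lemma C.1 (Splitting).** *For every weighted sequence and every $q\in(0,1]$, there are $F_t,\Delta_t\succeq0$ with $P_t=F_t+\Delta_t$ and*
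$$\sum_t\operatorname{tr}_RF_t\le d/q,\qquad\sum_t\operatorname{tr}\Delta_t\le h\Lambda(qN+d).$$

*Proof.* Let $Q$ contain each index independently with probability $q$. Put
$$F_t^Q=A_t(V_t+C_Q)^{-1}A_t^*\preceq P_t,\qquad F_t=\mathbb EF_t^Q,\qquad\Delta_t=P_t-F_t .$$
We have $V_t+C_Q\succeq I+C_{Q\cup\{t\}}$, and the event $\{t\in Q\}$ is independent of the set $Q\cup\{t\}$. By (5),
$$q\sum_t\operatorname{tr}_RF_t\le\mathbb E\sum_{t\in Q}\operatorname{tr}_R\big(A_t(I+C_Q)^{-1}A_t^*\big)\le d .$$

For the second inequality, fix $Q$. The ordered eigenvalues of $F_t^Q$ are at most those of $P_t$, and $-\ln(1-s)-s$ is increasing on $[0,1)$. Hence
$$\operatorname{tr}(P_t-F_t^Q)\le\ln\det(I-F_t^Q)-\ln\det(I-P_t).$$
Both terms telescope by (3), which gives
$$\sum_t\operatorname{tr}(P_t-F_t^Q)\le\ln\frac{\det(I+C_Q)\det V_N}{\det(V_N+C_Q)}\le\ln\det(I+C_Q).$$
Since $\|C_Q\|\le\kappa n$, inequalities (2), (6) and (5) yield
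$$\ln\det(I+C_Q)\le\Lambda\sum_{s\in Q}\operatorname{tr}\big(A_s(I+C_Q)^{-1}A_s^*\big)\le h\Lambda(|Q|+d).$$
Taking expectations completes the proof. ∎

**Lemma C.2 (Merging).** *Let $T\subseteq[N]$ be a union of disjoint pairs, each consisting of two indices of equal weight. There is a weighted sequence of length $N-|T|/2$ with potential at least $\Phi-\sum_{t\in T}\operatorname{tr}_R(P_t^2)$.*

*Proof.* Independently in each pair, choose one index uniformly, double its weight, and delete the other. This preserves the total weight. Let $\omega_t\in\{0,1,2\}$ be the factor applied to $w_t$. Put $V_t'=I+\sum_{s\le t}\omega_sA_s^*A_s$ and $\ell_t'=\omega_t\operatorname{tr}_R(A_tV_t'^{-1}A_t^*)$. The new potential is $\sum_t\ell'_t$.

The map $V\mapsto\operatorname{tr}_R(A_tV^{-1}A_t^*)$ is convex and nonincreasing. For $t\notin T$, we have $\omega_t=1$ and $\mathbb EV_t'=V_t$, so Jensen's inequality gives $\mathbb E\ell_t'\ge\ell_t$.

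For $t\in T$, we have $\mathbb P[\omega_t=2]=\frac12$ and $\mathbb E[V_t'\mid\omega_t=2]\preceq V_t+A_t^*A_t$. Thus
$$\mathbb E\ell_t'\ge\operatorname{tr}_R\big(A_t(V_t+A_t^*A_t)^{-1}A_t^*\big)=\operatorname{tr}_R\big(P_t(I+P_t)^{-1}\big)\ge\ell_t-\operatorname{tr}_R(P_t^2).$$
Some realization has potential at least the mean. ∎

### C.4 Iteration

Put $a=h\Lambda d$.

**Lemma C.3.** *If a weighted sequence has length $N$ and potential $\Phi\ge16a$, then there is one of length at most $4N/5$ whose potential $\Phi'$ satisfies $\sqrt{\Phi'}\ge\sqrt\Phi-7\sqrt a$.*

*Proof.* We first bound $N$ from below. Lemma C.1 with $q=4d/\Phi$ gives $\Phi\le\Phi/4+4aN/\Phi+a$. Hence
$$N\ge\Phi^2/(8a)\ge8\sqrt{a\Phi}.\tag{7}$$
Also $N\ge\Phi/d\ge16\Lambda$, because $\ell_t\le d$. The number of distinct weights is therefore at most $1+\log_2n\le\frac32\Lambda\le N/10$.

At least $N/2$ indices satisfy $\ell_t\le2\Phi/N$. Pair them within each weight class, leaving at most one index per class unpaired. This gives at least $N/5$ pairs. Let $T$ be their union.

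Now apply Lemma C.1 with $q=d/\sqrt{a\Phi}\le1$. Since $F_t\preceq I$ and $\Delta_t\preceq P_t$,
$$P_t^2\preceq2F_t^2+2\Delta_t^2\preceq2F_t+2\operatorname{tr}(\Delta_t)P_t .$$
Consequently, using (7),
$$\sum_{t\in T}\operatorname{tr}_R(P_t^2)\le\frac{2d}q+\frac{4\Phi}Nh\Lambda(qN+d)=6\sqrt{a\Phi}+\frac{4a\Phi}N\le7\sqrt{a\Phi}.$$
Lemma C.2 gives a sequence of length at most $4N/5$ with $\Phi'\ge\Phi-7\sqrt{a\Phi}$. If $\Phi'\ge\Phi$, we are done. Otherwise, $\sqrt\Phi-\sqrt{\Phi'}\le(\Phi-\Phi')/\sqrt\Phi\le7\sqrt a$. ∎

Starting from the original sequence, apply Lemma C.3 until the potential falls below $16a$. The length stays at least one, so there are at most $\ln n/\ln(5/4)\le4.5\ln n$ steps. Hence
$$\sqrt{\Phi_n}\le(4+31.5\ln n)\sqrt a\le32\Lambda\sqrt a,$$
that is, $\Phi_n\le2^{10}h\Lambda^3d$. Together with Section C.2, this proves Theorem 4.2. ∎

## D Proofs of Theorems 4.4 and 3.3

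### D.1 Fixed designs

For $x=(j,E)$,
$$L_x^*L_x=N^{-1}e_je_j^\top+B_{j,E},\qquad L_x^*RL_x\preceq N^{-1}e_je_j^\top+D^{-1}L_x^*L_x .$$
Also $L_\ast^*RL_\ast\preceq D^{-1}L_\ast^*L_\ast$. Consider a design of size at most $n$ with regularized design operator $V$. Let $A=N^{-1}\sum_te_{j_t}e_{j_t}^\top$, where the sum is over its points $(j_t,E_t)$ other than $\ast$. Its value of $d$ is at most
$$\operatorname{tr}(V^{-1}A)+D^{-1}\operatorname{tr}(I-V^{-1})\le\operatorname{tr}(V^{-1}A)+1.$$
Deleting the points $\ast$ can only increase $\operatorname{tr}(V^{-1}A)$, so we delete them. Let $m$ points remain. If $m\le N$, then $\operatorname{tr}(V^{-1}A)\le\operatorname{tr}A\le1$ and the claim follows.

Otherwise, order the points so that $j_1\ge\dots\ge j_m$, and put $k_t=j_{\max\{t,N\}}\le j_t$. Let $B_t'$ be the projection onto $\mathbb R^{k_t-1}\cap E_t^\perp$. Then $B_t'\preceq B_{j_t,E_t}$. Moreover, $U_t=\Pi_{k_t}-B_t'$ is a projection of rank at most two with range in $\mathbb R^{k_t}$. With
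$$U=\sum_tU_t,\qquad W=I+A+\sum_t\Pi_{k_t},$$
we have $V\succeq W-U\succeq I+A$.

Put $\tilde U=W^{-1/2}UW^{-1/2}$ and $\tilde A=W^{-1/2}AW^{-1/2}$. Then $I-\tilde U$ is positive definite and $\tilde A\preceq I-\tilde U$. It follows that
$$\operatorname{tr}(V^{-1}A)\le\operatorname{tr}\big((I-\tilde U)^{-1}\tilde A\big)=\operatorname{tr}\tilde A+\operatorname{tr}\big(\tilde U(I-\tilde U)^{-1}\tilde A\big)\le\operatorname{tr}\tilde A+\operatorname{tr}\tilde U .$$
The matrix $W\succeq I$ is diagonal, and its first $k_t$ diagonal entries are at least $\max\{t,N\}$. Point $t$ therefore contributes at most $2/\max\{t,N\}$ to $\operatorname{tr}\tilde U$. Its contribution to $\operatorname{tr}\tilde A$ is at most $1/N$ if $t\le N$. It is at most $1/t$ if $t>N$, since then $j_t=k_t$. Thus
$$\operatorname{tr}(V^{-1}A)\le3\sum_{t\le m}\frac1{\max\{t,N\}}\le3+3\ln(n/N),$$
which proves the first part of Theorem 4.4.

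### D.2 An online design

The mean is zero, so $Y_t=\eta_t$. At stage $j=1,\dots,D$, sample $N$ times at $(j,E_j)$, where $E_j$ is spanned by the vector $(\xi_1,\dots,\xi_{j-1})$. Then set
$$\xi_j=N^{-1/2}\sum_{t\text{ in stage }j}\langle g,Y_t\rangle .$$
This is a process of transition pairs, and $\xi\sim\mathcal N(0,I_D)$.

Write $B_j=B_{j,E_j}$. Since $\Pi_{j-1}\xi\in E_j$, we have $B_j\xi=0$ for every $j$. At time $m=ND$,
$$V_m=2I+N\sum_jB_j,\qquad M_m=\xi+\sum_j\sum_{t\text{ in stage }j}B_jJ^*Y_t .$$
Hence $V_m\xi=2\xi$ and $\langle\xi,M_m\rangle=|\xi|^2$. By the Cauchy–Schwarz inequality,
$$Z_m\ge\frac{\langle\xi,M_m\rangle^2}{\langle\xi,V_m\xi\rangle}=\frac{|\xi|^2}2,\qquad\|f_m(\ast)\|=|V_m^{-1}M_m|\ge\frac{\langle V_m^{-1}\xi,M_m\rangle}{|\xi|}=\frac{|\xi|}2 .$$
This proves the second part of Theorem 4.4. ∎

### D.3 Proof of Theorem 3.3

The upper bound follows from Theorems 4.1 and 4.2 with $\kappa=1$, since $1+\ln2\le2$ and $\Phi_m$ is nondecreasing in $m$.

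Fixed designs with Gaussian noise show that $\pi_n(R)\ge1$, which proves the lower bound when $h=1$. For $h\ge2$, rescale so that $\lambda=\|R\|=1$. Take $D=\min\{h-1,n\}$ and $N=\lfloor n/D\rfloor$. Then $\bar h/2\le D\le\bar h$, $ND\le n$ and $n/N\le2D$. Theorem 4.4 gives
$$\pi_n(R)\ge\frac{D/2}{4+3\ln(2D)}\ge\frac{\bar h}{16+12\ln(2\bar h)}\ge\frac{\bar h}{36\ln(1+\bar h)} .$$
The last inequality holds at $\bar h=1$, and extends to all $\bar h\ge1$ because $36\ln(1+u)-12\ln u$ is increasing for $u\ge1$. ∎

## E Proof of Theorem 4.5

**Fixed designs.** Let $r\le D$. An $r$-balanced design has size $n=rD$ and satisfies $V_n\succeq(1+r)I$. Theorem 4.4 gives $d_n\le4+6\ln D$. For a fixed such design and $|\theta|\le1$, we obtain
$$\sigma_n(\ast)^2\le\frac1r,\qquad\mathbb E\|f_n(\ast)-f(\ast)\|^2=|V_n^{-1}\theta|^2+\mathbb E|V_n^{-1}M_n|^2\le\frac{5+6\ln D}r.\tag{8}$$
With $r=D$, this is the upper bound in part 1.

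**Common notation.** For $u\in\{\pm1\}^D$, let $\theta_u=u/\sqrt D$. Under a parameter $\theta$, an output in stage $j$ has the form
$$Y_t=y_t\,g+JB_{j,E_j}\theta+\zeta_t,\qquad y_t\sim\mathcal N(\theta_j,1).\tag{9}$$
Here $\zeta_t$ is the component of the noise orthogonal to $g$. The $\zeta_t$ are independent of the $y_t$, because $g$ is an eigenvector of $R$. Put $\mu=\sqrt{r/D}$ and $\xi_j=r^{-1/2}\sum_{t\text{ in stage }j}y_t$. The likelihood ratio of the $y_t$ in stage $j$, under $\theta_u$ against $0$, is $e^{\mu u_j\xi_j-\mu^2/2}$.

**Lower bound in part 1.** Here $r=D$ and $\mu=1$. Under $\theta_u$, use the following sampler. After stage $j$, draw $u_j'\in\{\pm1\}$ with probability proportional to $e^{u_j'\xi_j}$, and let $E_{j+1}$ be spanned by $\Pi_j(u-u')$. For each fixed $u$, this is a process of transition pairs.

Now let $u$ be uniform. Then $u'$ is a draw from the posterior of $u$ given the $y_t$. Hence the law of $(u,u',(y_t),(\zeta_t))$ is invariant under exchanging $u$ and $u'$. This exchange leaves each $E_j$ unchanged. It also leaves (9) unchanged, because $B_{j,E_j}(u-u')=0$. So $u$ and $u'$ have the same joint law with the data set, and every learning method satisfies
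$$\begin{aligned}\mathbb E\|\hat f(\ast)-J\theta_u\|^2&=\tfrac12\mathbb E\big[\|\hat f(\ast)-J\theta_u\|^2+\|\hat f(\ast)-J\theta_{u'}\|^2\big]\\&\ge\tfrac14\mathbb E|\theta_u-\theta_{u'}|^2=\mathbb P[u_1\ne u_1'].\end{aligned}$$
Let $\tau=\mathbb P[u_1=1\mid\xi_1]$. The last probability is $\mathbb E[2\tau(1-\tau)]\ge\mathbb E\min\{\tau,1-\tau\}$. This is the Bayes error for recovering $u_1$ from $\xi_1\sim\mathcal N(u_1,1)$, which equals $\mathbb P[\mathcal N(0,1)>1]>1/7$. Some fixed $u$ has risk at least the average.

**Part 2.** The second data set has mean zero, has a fixed $r$-balanced design, and is independent of the first. In the first data set, $E_j$ is spanned by $\Pi_{j-1}u$. We compare two laws:

- Under $\mathbb P_1$, the vector $u$ is uniform and the parameter is $\theta_u$. Given $u$, the design is fixed and the two means at $\ast$ are at distance one.
- Under $\mathbb P_0$, the parameter is $0$, and $u_j$ is drawn after stage $j$ with probability $e^{\mu u_j\xi_j}/(2\cosh(\mu\xi_j))$. This is online sampling under the null, so the test rejects with probability at most $\alpha$.

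In both cases, the middle term of (9) vanishes. The first data set is therefore the same function of $(u,(y_t),(\zeta_t))$ under both laws. On these variables,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{j=1}^De^{-\mu^2/2}\cosh(\mu\xi_j),\qquad\mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big]=\cosh(\mu^2)^D\le e^{r^2/(2D)} .$$
The total variation distance is thus at most $\frac12(e^{r^2/(2D)}-1)^{1/2}=O(D^{-1/4})$. Hence some fixed $u$ gives power at most $\alpha+O(D^{-1/4})$.

On each of these instances, (4) and (8) show that the threshold of the independent-sampling test at $\ast$ is $O(\sqrt{\ln D/r})$, which tends to zero. By (8), its statistic tends to one in probability, uniformly in $u$. Its power therefore tends to one. ∎
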